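# A Universal Path Decomposition for Flows in Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A unit $s$-$t$ flow in a directed acyclic graph can be written as a distribution over $s$-$t$ paths in many ways. The expected value of a submodular function of the visited nodes can change by a polynomial factor from one way to another. Our main result is that a single decomposition is nearly the best for all rewards at once: every such flow on $n$ nodes has a decomposition that is within a factor $O(\log^2 n)$ of every other decomposition, for every monotone submodular $f$ with $f(\emptyset)=0$. This is an existence theorem, and we do not give a polynomial time sampler.

We apply the theorem to the natural linear relaxations of two directed routing problems. For finding a path in an acyclic graph that visits a most profitable collection of groups, the flow relaxation has integrality gap $O(\log^2 n)$. For finding a shortest rooted tour through $k$ groups in an arbitrary directed graph, the cut relaxation has gap $O(\log^2 n\log k)$. We also show that the first gap can be $\Omega((\log n/\log\log n)^{3/2})$. The best exponent in the decomposition theorem therefore lies between $3/2$ and $2$.

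## 1 Introduction

Linear programs for routing problems usually describe a walk by a flow. To recover a walk, one decomposes the flow into paths and picks one of them at random. For additive objectives it does not matter which decomposition is used. It matters a great deal when repeated visits earn nothing, and more generally when the reward is submodular, as in the submodular orienteering problem of Chekuri and Pál [6].

Consider the nodes $(\tau,y)$ with $0\le\tau\le W$ and $y\in\mathbb Z_W$, and spread a unit of flow evenly over the arcs from $(\tau,y)$ to $(\tau+1,y\pm1)$. The reward is 1 if the path visits some node with $y=0$. The decomposition into paths that always go up or always go down earns 1. The standard decomposition, which follows a random outgoing arc at each step, earns $O(1/\sqrt W)$. It loses a factor $\Omega(n^{1/4})$ on $n$ nodes. In a less regular graph, different rewards call for different decompositions, and there is no evident reason why they should be compatible.

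For matroids they are compatible. Pipage rounding preserves marginals, never looks at the reward, and is within a factor $1-1/e$ of every distribution with the same marginals [5]. The proof compares both distributions with independent sampling, a comparison known as the correlation gap [1]. This approach fails for paths. Take $\sqrt n$ disjoint paths, each with $\sqrt n$ nodes of its own color, and spread the flow evenly. Independent sampling of the nodes sees $\Omega(\sqrt n)$ colors in expectation, while a path sees one.

In this paper we show that paths nevertheless admit a rounding that is oblivious to the reward, at a polylogarithmic loss. We first define the objects involved.

**Decompositions and packings:** A *reward function* is a monotone submodular function $f:2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. Let $x$ be an $s$-$t$ flow in a directed acyclic graph (DAG) $G=(V,E)$.

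A *decomposition* of $x$ gives nonnegative weights to $s$-$t$ paths so that the paths through each arc $e$ have total weight exactly $x_e$. For a unit flow it is a probability distribution.

A *packing* in $x$ gives nonnegative weights to out-trees rooted at $s$, each with at least one arc, so that the trees through $e$ have total weight at most $x_e$. Every decomposition is a packing. For a packing $\mu$ we write $\mu(f)=\sum_Q\mu(Q)f(V(Q))$.

**Relaxations:** In *group orienteering* we are given a DAG and groups $g_1,\dots,g_k\subseteq V\setminus\{s\}$ with profits $c_i\ge0$. We seek an $s$-$t$ path maximizing the profit of the groups it visits. The flow relaxation maximizes $\sum_i c_iz_i$ over unit $s$-$t$ flows $x$, subject to

$$z_i\le x(\delta^+(S))\qquad\text{whenever } s\in S\subseteq V\setminus g_i .$$

In *group ATSP* we are given an arbitrary directed graph with lengths $\ell\ge0$, a root $r$, and $k\ge 2$ groups not containing $r$. We seek a shortest closed walk through $r$ that visits every group. The cut relaxation minimizes $\ell\cdot x$ over circulations $x\ge0$, subject to

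$$x(\delta^+(S))\ge1\qquad\text{whenever } r\in S\subseteq V\setminus g_i\text{ for some } i.$$

**Results:** Our main result (Theorem 3.5) is that every $s$-$t$ flow $x$ in an $n$-node DAG has a decomposition $\pi$ such that

$$\mu(f)\le O(\log^2 n)\cdot\pi(f)$$

for every packing $\mu$ in $x$ and every reward function $f$. The decomposition depends on $x$ alone. Its competitor may be tailored to $f$ and may use branching trees. There is no restriction on how small the flow values are.

It follows that the flow relaxation of group orienteering has integrality gap $O(\log^2 n)$, and that the cut relaxation of group ATSP has gap $O(\log^2 n\log k)$. To our knowledge no polylogarithmic bound was known for either. In contrast, the flow relaxation of the directed Steiner tree problem has a gap polynomial in $n$ [12].

We also construct group orienteering instances with gap $\Omega((\log n/\log\log n)^{3/2})$. This is a lower bound on the loss in the decomposition theorem as well. It shows that no rounding of the flow relaxation can guarantee, relative to the LP value, the logarithmic ratio of the recursive greedy algorithm. Our bounds leave a factor of about $\sqrt{\log n}$ open.

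The upper bounds use a fixed point in a space of exponential dimension. They do not come with a polynomial time rounding algorithm.

**Related Work:** Chekuri and Pál [6] gave a logarithmic approximation for submodular orienteering in quasi-polynomial time. Rohwedder and Zenklusen [15] obtained ratio $O(n^\epsilon)$ in time $n^{O(1/\epsilon)}$, both combinatorially and by linear programming. Rohwedder [14] obtained a subpolynomial ratio in polynomial time. Building on work of Hajiaghayi and Yun [10], Belgi and Nutov [2] recently obtained ratio $O(\log n)$ in polynomial time, and $O(\log^2k)$ for group ATSP. The guarantees in [2, 10] compare with the integral optimum and do not bound the gaps studied here.

For the undirected group Steiner problem, the rounding of Garg, Konjevod and Ravi [9] together with tree embeddings [8] bounds the gap of the cut relaxation by $O(\log^2 n\log k)$. Halperin *et al.* [11] proved a nearly log-squared lower bound on trees. Chekuri and Pál end their paper by asking for better ways to round this relaxation in general graphs. Our argument does not improve the undirected bound. It obtains the same bound without any embedding, and so it applies to directed tours. When every node other than $r$ is a group by itself, the cut relaxation is equivalent to the Held–Karp relaxation and has constant gap [16].

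Several earlier ideas appear in our proofs. Lemma 3.1 is a fractional version of the greedy analysis in [6]. Exchanging the history of a walk and paying for the part that changes is the method of [10, 2], and [10] also uses entropy. Their exchanges take place in a search whose states carry extra memory, whereas ours depend only on the current node and must reproduce prescribed marginals. The variation defined in Section 3 resembles the weight of a regular branching program [4]. That a walk with memory can spread faster than a Markov walk is familiar from [3, 7]. The lower bound uses random groups in the manner of [11], and a recursion of Lyons [13] for percolation on trees.

## 2 Preliminaries

Graphs have no parallel arcs, and $n\ge2$ is an upper bound on the number of nodes. Given a flow $x$, we delete the arcs and nodes that carry no flow. We write $x(v)$ for the flow through $v$, so that $x(s)=x(t)=1$ for a unit flow.

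A *route* is a directed path starting at $s$, regarded as a nonempty sequence of nodes. We write $\gamma\preceq\omega$ if $\gamma$ is a prefix of $\omega$, possibly all of it. For a distribution $a$ on routes, $a(\gamma)$ is the probability of $\gamma$, and

$$a[\gamma]=\Pr_{\omega\sim a}[\gamma\preceq\omega].$$

We write $y^+=\max(y,0)$ and $H_n=1+\frac12+\dots+\frac1n$. Entropy is denoted by $\mathrm{Ent}$ and uses natural logarithms. We need two standard facts.

**Fact 2.1** *If $f$ is a reward function and a random set $U$ contains each element of a set $Q$ with probability at least $1/2$, then $\mathbb E f(U)\ge f(Q)/2$.*

To see this, order $Q$ and give each element its marginal value over its predecessors. These values sum to $f(Q)$, and $f(U)$ is at least their sum over $U\cap Q$.

**Fact 2.2** *Any two distributions $a,b$ on routes have a coupling $(\omega,\omega')$ such that, for every route $\gamma$,*

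$$\Pr[\gamma\preceq\omega'\text{ and }\gamma\not\preceq\omega]=(b[\gamma]-a[\gamma])^+.$$

For this, process the routes from longest to shortest. At $\gamma$, match as much as possible of the still unmatched mass of $a$ and $b$ among the extensions of $\gamma$. The mass matched within these extensions is then exactly $\min(a[\gamma],b[\gamma])$.

## 3 The Universal Decomposition

Until Theorem 3.5, $x$ is a unit flow in a DAG. We outline the construction before giving the details.

- Attach to each node $v$ a distribution $a_v$ over the routes to $v$. It approximates the past of the random path, given that the path visits $v$.
- If adjacent nodes nearly agree about the past, any competitor can be charged to the random path.
- To produce agreement, bias the traffic on each arc $(u,v)$ towards routes whose prefixes are more likely under $a_u$ than under $a_v$.
- Disagreement then destroys information about the past, and only $O(\log n)$ information is created per step.

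Formally, a *history system* $a$ assigns to each node $v$ a distribution $a_v$ on the routes ending at $v$. For a route $\gamma$ ending at $w$, define its *mass* and its *variation* by

$$\nu(\gamma)=x(w)\,a_w(\gamma),\qquad \mathrm{var}(\gamma)=\sum_{(u,v)\in E}x_{uv}\,(a_v[\gamma]-a_u[\gamma])^+ .$$

Let $\mathrm{var}(w)$ be the sum of $\mathrm{var}(\gamma)$ over the routes ending at $w$. A decomposition $\pi$ *supports* $a$ if $\pi[\gamma]\ge\nu(\gamma)/2$ for every route $\gamma$.

**Lemma 3.1** *Suppose that $\pi$ supports $a$ and that $\mathrm{var}(w)\le\Gamma x(w)$ for all $w$, where $\Gamma\ge1$. Then $\mu(f)\le8\Gamma\,\pi(f)$ for every packing $\mu$ in $x$ and every reward function $f$.*

**Proof.** Call $\gamma$ *good* if $\mathrm{var}(\gamma)\le2\Gamma\nu(\gamma)$. The other routes ending at $w$ have total mass at most $\mathrm{var}(w)/(2\Gamma)\le x(w)/2$. So a sample from $a_w$ is good with probability at least $1/2$.

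Let $S(\gamma)$ be the set of last nodes of the good prefixes of $\gamma$. Put $\Delta(\gamma)=f(S(\gamma))-f(S(\gamma^-))$, where $\gamma^-$ is $\gamma$ without its last node and the empty sequence has $S=\emptyset$. Then $\Delta\ge0$, and $\Delta$ vanishes on routes that are not good. For every path $P$ we have $f(V(P))\ge f(S(P))=\sum_{\gamma\preceq P}\Delta(\gamma)$. Hence

$$\pi(f)\ge\sum_\gamma\pi[\gamma]\Delta(\gamma)\ge\frac12\sum_\gamma\nu(\gamma)\Delta(\gamma).\tag{1}$$

Fix a tree $Q$ of the packing. Working outwards from $s$, sample a route $\omega_v\sim a_v$ for each node $v$ of $Q$, using the coupling of Fact 2.2 on each arc. Let $C_Q$ be the set of all prefixes of these routes, and let $U=\bigcup_vS(\omega_v)$. The set $U$ contains $v$ whenever $\omega_v$ is good, so Fact 2.1 gives $\mathbb Ef(U)\ge f(V(Q))/2$.

Now build $U$ by inserting the last nodes of the good routes in $C_Q$, shortest routes first. When we reach $\gamma$, the set $S(\gamma^-)$ is already present. By submodularity the gain is at most $\Delta(\gamma)$. Therefore

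$$\frac12\mu(f)\le\sum_\gamma\Delta(\gamma)\sum_Q\mu(Q)\Pr[\gamma\in C_Q].\tag{2}$$

If $\gamma\ne(s)$ belongs to $C_Q$, then some arc $(u,v)$ of $Q$ has $\gamma\preceq\omega_v$ and $\gamma\not\preceq\omega_u$. By Fact 2.2 and the packing constraint, the inner sum in (2) is at most $\mathrm{var}(\gamma)$. For $\gamma=(s)$ it is at most $1=\nu(\gamma)$, since every tree uses an arc leaving $s$. Thus the inner sum is at most $2\Gamma\nu(\gamma)$ for every good $\gamma$. Comparing (2) with (1) proves the lemma. □

### 3.1 Biasing One Arc

Let $\Omega$ be a finite set with partitions $\mathcal P_0,\dots,\mathcal P_{n-1}$, each refining the next. For a distribution $a$ on $\Omega$, let $a^j(\omega)$ be the probability of the part of $\mathcal P_j$ that contains $\omega$. For two distributions $a,b$ put

$$\|a-b\|_{(j)}=\sum_{C\in\mathcal P_j}|a(C)-b(C)|,\qquad R(\omega)=\sum_{j}\ln\frac{a^j(\omega)}{b^j(\omega)} .$$

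The function $R$ is defined on the support of $a$ and may equal $+\infty$.

**Lemma 3.2** *There is a distribution $p$ on $\Omega$, depending continuously on $(a,b)$, such that $a/2\le p\le3a/2$ and*

$$\sum_j\|a-b\|_{(j)}\le4H_n\,(1+2\,\mathbb E_pR).$$

**Proof.** Expectations without a subscript are taken under $a$. On the support of $a$ define $g_j=1-b^j/a^j$ and $M=\sum_jg_j$. Then $M\le n$, $M\le R$, and $\mathbb EM\ge0$. We first show that

$$\sum_j\|a-b\|_{(j)}\le4H_n\,\mathbb EM^+.\tag{3}$$

Suppose $a$ has full support. Then $\mathbb E|g_j|=\|a-b\|_{(j)}$, $\mathbb EM=0$, and $\mathbb E[g_i\mid\mathcal P_j]=g_j$ for $i\le j$. Hence

$$M_j:=\mathbb E[M\mid\mathcal P_j]=(j+1)g_j+\sum_{i>j}g_i .$$

With $g_n=M_n=0$, this gives $M_j-M_{j+1}=(j+1)(g_j-g_{j+1})$. Solving for $g_j$,

$$g_j=\frac{M_j}{j+1}-\sum_{j<i<n}\frac{M_i}{i(i+1)} .$$

Each $\mathbb E|M_i|$ is at most $\mathbb E|M|=2\mathbb EM^+$. So $\mathbb E|g_j|\le4\mathbb EM^+/(j+1)$, and (3) follows.

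For general $a$, mix in the uniform distribution with weight $\eta$ and let $\eta\to0$. Points outside the original support contribute at most $\eta n$ to $\mathbb EM^+$, so (3) holds in the limit.

Now let $\chi=\min(1,M^+)$ and $p=a\cdot\bigl(1+(\chi-\mathbb E\chi)/2\bigr)$. This is a distribution between $a/2$ and $3a/2$. It is continuous in $(a,b)$, because $\chi(\omega)$ is bounded and is continuous wherever $a(\omega)>0$. Finally,

$$\mathbb E_pR\ge\mathbb E_pM=\Bigl(1-\frac{\mathbb E\chi}2\Bigr)\mathbb EM+\frac12\mathbb E[\chi M]\ge\frac{\mathbb EM^+-1}2 .$$

Together with (3), this proves the lemma. □

### 3.2 The Fixed Point and Its Entropy

Let $X=\sum_vx(v)$. This is the expected number of nodes on a path, in any decomposition. The next lemma is the main step.

**Lemma 3.3** *There are a history system $a$ and a decomposition $\pi$ supporting it such that $\sum_w\mathrm{var}(w)=O(\log^2n)\cdot X$.*

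**Proof.** Let $\omega^{-j}$ be $\omega$ with its last $j$ nodes removed. It is empty if $\omega$ has at most $j$ nodes. Given a history system, let $a_v^j$ be the distribution of $\omega^{-j}$ for $\omega\sim a_v$.

For each arc $(u,v)$ apply Lemma 3.2 as follows. The set $\Omega$ consists of the routes ending at $v$. Two routes lie in the same part of $\mathcal P_j$ if they agree after their last $j+1$ nodes are removed. The first distribution is that of $\omega v$ for $\omega\sim a_u$, and the second is $a_v$.

After removing the final node $v$ again, we obtain a distribution $p_{uv}$ on routes ending at $u$. It satisfies $a_u/2\le p_{uv}\le3a_u/2$ and

$$\sum_{j\ge0}\|a_u^j-a_v^{j+1}\|_1\le4H_n\bigl(1+2\,\mathbb E_{p_{uv}}R_{uv}\bigr),\qquad R_{uv}(\omega)=\sum_{j\ge0}\ln\frac{a_u^j(\omega^{-j})}{a_v^{j+1}(\omega^{-j})}.\tag{4}$$

All terms with $j\ge n$ vanish.

*The fixed point.* We define two measures on the routes ending at $v$, each of total mass $x(v)$. For $v\ne s$, let $\mathrm{in}_v(\omega v)=x_{uv}p_{uv}(\omega)$, where $u$ is the last node of $\omega$. For $v\ne t$, let $\mathrm{out}_v=\sum_{(v,w)\in E}x_{vw}p_{vw}$, and let $\mathrm{out}_t=a_t$. In all cases

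$$\tfrac12x(v)a_v\le\mathrm{out}_v\le\tfrac32x(v)a_v.\tag{5}$$

Consider the map that keeps $a_s$ and replaces every other $a_v$ by

$$a_v+\frac{\mathrm{in}_v-\mathrm{out}_v}{2x(v)} .$$

By (5) it takes history systems to history systems, and it is continuous. History systems form a product of simplices, so Brouwer's theorem gives a fixed point $a$. At this point $\mathrm{in}_v=\mathrm{out}_v$ for all $v\ne s$.

Grow a random path $P$ from $s$. If the current route $\omega$ ends at $v\ne t$, take the arc $(v,w)$ with probability $x_{vw}p_{vw}(\omega)/\mathrm{out}_v(\omega)$. Let $\pi$ be the distribution of $P$. By induction on the length of $\omega$,

$$\pi[\omega]=\mathrm{out}_v(\omega),\qquad\pi[\omega w]=x_{vw}p_{vw}(\omega).$$

Summing the second identity over $\omega$ shows that $\pi$ decomposes $x$. By (5) it supports $a$. Also $\pi=a_t$.

*The entropy balance.* For a route $\omega$ ending at $v$ define

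$$\Phi(\omega)=\sum_{j\ge0}\ln a_v^j(\omega^{-j}).$$

By (5), $\Phi(\omega)$ is finite whenever $\pi[\omega]>0$. It vanishes at the route $(s)$. For a step of $P$ from $\omega$ along the arc $(u,v)$,

$$R_{uv}(\omega)=\Phi(\omega)-\Phi(\omega v)+\ln a_v(\omega v).$$

Sum this along $P$ and take expectations. Since $\pi=a_t$, we have $-\mathbb E\Phi(P)=\sum_j\mathrm{Ent}(P^{-j})$. Thus

$$\sum_{(u,v)}x_{uv}\mathbb E_{p_{uv}}R_{uv}=\sum_{j\ge0}\mathrm{Ent}(P^{-j})+\sum_v\ \sum_{\gamma\text{ ends at }v}\pi[\gamma]\ln a_v(\gamma).\tag{6}$$

For the first term let $q_j(\gamma)=\Pr[P^{-j}=\gamma]$. For a nonempty $\gamma$ we have $\sum_{j<n}q_j(\gamma)=\pi[\gamma]$. By concavity, its total contribution to the entropies is at most $\pi[\gamma]\ln(n/\pi[\gamma])$. The empty sequence contributes at most $\sum_j(1-q_j(\emptyset))=X$, because $q\ln(1/q)\le1-q$. As $\sum_\gamma\pi[\gamma]=X$, the first term of (6) is at most

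$$X+X\ln n-\sum_\gamma\pi[\gamma]\ln\pi[\gamma].$$

For the second term, note that the numbers $\pi[\gamma]/x(v)$ form a distribution on the routes ending at $v$. By Gibbs' inequality, putting them in place of $a_v(\gamma)$ can only increase the term. It is therefore at most

$$\sum_\gamma\pi[\gamma]\ln\pi[\gamma]+\sum_vx(v)\ln\frac1{x(v)} .$$

The last sum is at most $X\ln(n/X)\le X\ln n$. The two sums over routes cancel, so (6) is at most $X(1+2\ln n)$.

*The variation.* For every route $\gamma$ and arc $(u,v)$,

$$a_u[\gamma]=\sum_{j\ge0}a_u^j(\gamma),\qquad a_v[\gamma]=a_v(\gamma)+\sum_{j\ge0}a_v^{j+1}(\gamma).$$

Hence $\sum_\gamma(a_v[\gamma]-a_u[\gamma])^+\le1+\sum_j\|a_u^j-a_v^{j+1}\|_1$. Multiply by $x_{uv}$ and sum over the arcs. Using (4), the bound on (6), and $\sum_ex_e\le X$, we get

$$\sum_w\mathrm{var}(w)\le X\bigl(1+4H_n(3+4\ln n)\bigr).\qquad\square$$

### 3.3 From the Average Node to Every Node

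Lemma 3.3 controls the variation on average, but a reward function may be concentrated on a few nodes. We can give a node more weight in the average by subdividing it.

**Lemma 3.4** *Suppose $x_e\ge n^{-8}$ for every arc that carries flow. Then there are a history system $a$ and a decomposition supporting it such that $\mathrm{var}(w)=O(\log^2n)\cdot x(w)$ for every $w$.*

**Proof.** The pairs $(a,\pi)$ in which $\pi$ supports $a$ form a nonempty compact convex set. Each $\mathrm{var}(w)$ is a continuous convex function on this set. By the minimax theorem it suffices to find, for each probability vector $c$ on $V$, a pair with $\sum_wc_w\mathrm{var}(w)/x(w)=O(\log^2n)$.

Let $\lambda_w=\lfloor nc_w/x(w)\rfloor+1$. Replace each node $w$ by a path $w_1,\dots,w_{\lambda_w}$ carrying flow $x(w)$. Incoming arcs enter the first copy and outgoing arcs leave the last. The new DAG has $n^{O(1)}$ nodes, and its value of $X$ is $\sum_w\lambda_wx(w)\le2n$.

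Lemma 3.3 gives a pair $(a',\pi')$ in the new DAG with total variation $O(n\log^2n)$. Contract the paths again. Let $\pi$ be the image of $\pi'$, and let $a_v$ be the image of the distribution at the last copy $\bar v$ of $v$. Then $\pi$ supports $a$.

Let $\gamma$ end at $w$, and let $\gamma_i$ be the corresponding route ending at $w_i$. For every $v$ we have $a_v[\gamma]=a'_{\bar v}[\gamma_i]$. So for an arc $(u,v)$, the quantity $(a_v[\gamma]-a_u[\gamma])^+$ is at most the sum of the positive increments of $a'[\gamma_i]$ along the path $\bar u,v_1,\dots,\bar v$.

These paths, taken with weights $x_{uv}$, fit within the new flow. Hence $\mathrm{var}(w)\le\mathrm{var}'(w_i)$ for every $i$, and

$$\sum_w\frac{c_w\mathrm{var}(w)}{x(w)}\le\frac1n\sum_w\lambda_w\mathrm{var}(w)=O(\log^2n).\qquad\square$$

It remains to remove the assumption on the flow values.

**Theorem 3.5** *Every $s$-$t$ flow $x$ in an $n$-node DAG has a decomposition $\pi$ such that $\mu(f)\le O(\log^2n)\cdot\pi(f)$ for every packing $\mu$ in $x$ and every reward function $f$.*

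**Proof.** By Lemmas 3.1 and 3.4 and scaling, the statement holds with some factor $\alpha=O(\log^2n)$ when each positive arc value is at least $n^{-8}$ times the value of the flow.

For a general flow let $K=n^2$, so that $|E|\le K/2$. Fix any decomposition of $x$ into at most $|E|$ paths $P_i$ with weights $w_i$. An arc has *class* $b\in\mathbb Z$ if $K^{b-1}<x_e\le K^b$. For each class that occurs, define the flow

$$x^b=\sum_{i:\ w_i>K^{b-2}}\min(w_i,K^{b+1})\,\mathbf 1_{P_i}.$$

Its value is at most $K^{b+2}$ and its positive arc values exceed $K^{b-2}$. So it has a decomposition $\pi^b$ with factor $\alpha$.

Each $P_i$ appears with its full weight for at most three values of $b$ with $w_i\le K^{b+1}$. Its other appearances have total weight at most $2w_i$. Thus $\sum_bx^b\le5x$. Let $\pi$ consist of $\frac15\sum_b\pi^b$ together with any decomposition of the remaining flow.

Given $\mu$, let $\mu^b$ be its restriction to the trees whose smallest arc class is $b$. Each such tree uses an arc of class $b$, so $\mu^b$ has total weight at most $|E|K^b\le K^{b+1}$. Its load on an arc $e$ is therefore at most $\min(x_e,K^{b+1})$.

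Every arc used by $\mu^b$ has $x_e>K^{b-1}$, while the paths omitted from $x^b$ weigh at most $K^{b-1}/2$ in total. So $x^b_e\ge\min(x_e/2,K^{b+1})$ on these arcs. Hence $\mu^b/2$ is a packing in $x^b$, and

$$\mu(f)=\sum_b\mu^b(f)\le2\alpha\sum_b\pi^b(f)\le10\alpha\,\pi(f).\qquad\square$$

## 4 Applications

We now bound the two integrality gaps, and then show how far the first bound can be improved at most.

### 4.1 Group Orienteering

For a unit flow $x$ and a set $g\subseteq V\setminus\{s\}$, let $z_x(g)$ be the minimum of $x(\delta^+(S))$ over $s\in S\subseteq V\setminus g$. No decomposition of $x$ visits $g$ with probability greater than $z_x(g)$.

On the other hand, the max-flow min-cut theorem gives a packing of paths from $s$ to $g$ with total weight $z_x(g)$. Apply Theorem 3.5 to this packing and to the reward that equals 1 on sets meeting $g$ and 0 otherwise. We obtain the following.

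**Theorem 4.1** *Every unit flow $x$ in an $n$-node DAG has a decomposition that visits every set $g\subseteq V\setminus\{s\}$ with probability $\Omega(z_x(g)/\log^2n)$. In particular, the flow relaxation of group orienteering has integrality gap $O(\log^2n)$.*

This covers general directed graphs with positive integer lengths, a budget $B$, and any number of time windows per node, through the usual time-expanded DAG. Its nodes are the pairs $(v,\tau)$ with $0\le\tau\le B$, and a group consists of the pairs at which a given profit can be collected. The flow relaxation on this DAG has gap $O(\log^2(nB))$.

### 4.2 Group ATSP

Let $x$ be feasible for the cut relaxation. Write it as a sum of at most $n^2$ weighted simple cycles, and reduce every weight above 1 to 1. This preserves feasibility and gives $\sum_ex_e\le T$, where $T=n^3$.

If now $\ell\cdot x=0$, the strongly connected component of $r$ in the support of $x$ contains a feasible tour of length zero. Otherwise scale the lengths so that $\ell\cdot x=T$. Put $\lambda_e=\lfloor\ell_e\rfloor+1$, so that $\lambda\cdot x\le2T$. Call a node *near* if its distances to and from $r$ are both at most $4T$.

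We turn $x$ into a flow in a DAG. Replace each arc $e$ by a path of $\min(\lambda_e,6T)$ arcs, each carrying $x_e$. Add a loop at $r$ whose flow brings the sum of all arc flows to exactly $3T$. The loop carries at least $T$. Call this circulation $y$.

Form the layered graph on the pairs $(v,\tau)$ with $0\le\tau\le5T$, and send $y_{uv}/(3T)$ from $(u,\tau)$ to $(v,\tau+1)$. Attach a source to the first layer and a sink to the last. This gives a unit flow on $n^{O(1)}$ nodes. Let $\pi$ be its decomposition from Theorem 3.5.

Fix a group $g$. There is a unit flow $F\le x$ along simple paths from $r$ to $g$. Since $x$ is a circulation, $x-F$ routes the same amounts from the ends of these paths back to $r$. For each path, add its $\lambda$-length to the distance from its end to $r$. The weighted average of these sums is at most $\lambda\cdot F+\lambda\cdot(x-F)\le2T$. So paths of total weight at least $1/2$ have $\lambda$-length at most $4T$ and end at a near node.

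For each such path and each $0\le\tau<T$, take the route in the layered graph that waits at $r$ until time $\tau$ and then follows the path. Give it the weight of the path divided by $3T$.

The source arc into $(r,0)$ and each waiting arc receive load at most $1/3$. Any other arc is used by a given path for at most one value of $\tau$. These routes therefore form a packing, and its weight is at least $1/6$. By Theorem 3.5, a sample from $\pi$ visits a copy of a near node of $g$ with probability $\Omega(1/\log^2n)$.

Keep the part of the sample between its first and last near nodes, if it has any. This part has at most $5T$ steps, so it traverses no original arc with $\lambda_e\ge6T$. It is therefore a walk of length at most $5T$ in the original graph. Joining its ends to $r$ gives a closed walk of length at most $13T$. With positive probability, $O(\log^2n\log k)$ independent samples visit all the groups.

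**Theorem 4.2** *The cut relaxation of group ATSP on $n$ nodes with $k\ge2$ groups has integrality gap $O(\log^2n\log k)$.*

### 4.3 A Lower Bound on the Gap

We build a DAG in which a path is a sequence of bits that steers $h$ counters. Counter $j$ advances only when the bits correlate with a square wave at scale $j$. For each group, a suitable sequence advances each counter when it is needed. A single sequence, however, has average correlation at most $1/\sqrt h$ with the $h$ scales.

**The graph:** Let $h\ge2$, $q=64h^2$, $m=q/4$ and $T=2q^{h+2}$. A *state* is a tuple $(y,z_1,\dots,z_h)\in\mathbb Z_{q^h}\times(\mathbb Z_{mq^2})^h$. Let $W$ be the number of states. The *labels* of a state are $L_j=\lfloor z_j/q^2\rfloor\in\mathbb Z_m$.

At each step $\tau=0,\dots,T-1$ we choose a bit.

- Bit 0 leaves the state unchanged.
- Bit 1 increments $y$. It then adds $(-1)^{\lfloor\tau/q^j\rfloor}$ to $z_j$ for every $j$ such that $q^{j-1}$ divides the new $y$.

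Both operations permute the states. The DAG has a node for each state and each time $0,\dots,T$, and an arc for each operation. A source and a sink are attached to the first and last layers. Let $x$ be the unit flow with value $1/(2W)$ on every operation arc. The number of nodes is $n=q^{O(h)}$, so $h=\Omega(\log n/\log\log n)$.

For $0\le j\le h$, partition the steps into consecutive *$j$-periods* of length $2q^j$, and also into consecutive *$j$-blocks* of length $2q^{j+2}$. There is a single $h$-block. For $j\ge1$, a $j$-block has $q$ *children*, which are $(j-1)$-blocks. Each child consists of $q$ $j$-periods.

**A random group:** Every block tosses a fair coin. Every $j$-block with $j\ge1$ also picks a uniform *parity* in $\{0,1\}$ and a uniform *target* in $\mathbb Z_m$. All choices are independent.

The $h$-block is a *candidate*, and so is every child whose position in its parent has the parent's parity. A block is *open* if it is a candidate and its coin shows heads. The group $g$ contains a node at time $\tau$ if three conditions hold:

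- $\tau$ is the first step of a 0-block;
- all blocks containing $\tau$ are open;
- for each $j\ge1$, the label $L_j$ equals the target of the $j$-block containing $\tau$.

**Lemma 4.3** $\mathbb E\,z_x(g)\ge1/6$.

**Proof.** *Pattern $j$* uses bit 1 in the first half of each $j$-period and bit 0 in the second half. Suppose the $h$-block is open. We define a bit sequence recursively, starting from that block.

In an open $j$-block with $j\ge1$, recurse on the open children. Use pattern $j$ on each child that immediately follows an open child; such a child is not a candidate. Use pattern 0 on the remaining children, and on open 0-blocks.

Follow this sequence from each of the $W$ initial states, with weight $1/(2W)$ each. The operations are permutations, so these paths form a packing in $x$.

Consider a $j$-period with $j\ge1$. If it uses pattern $j$, then $z_j$ increases by $q$. Otherwise, either the bit is constant on it, or each half is a union of periods of lower patterns and contains exactly $q^j/2$ ones. In both cases $z_j$ rises by at most $q$ and returns to its starting value. In particular, a child that uses pattern $j$ adds exactly $q^2$ to $z_j$.

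Call an initial state *safe* if $z_j\bmod q^2<q^2-q$ for all $j$. All but a fraction $h/q\le1/64$ of the states are safe. Start from a safe state and consider a $j$-block reached by the recursion. The label $L_j$ is constant on each of its open children, and it increases by one from each open child to the next.

We search for a visit to $g$ by descending from the $h$-block. In the current $j$-block, move to the first open child on which $L_j$ equals the block's target. The choice of the current block depends only on targets and parities above level $j$ and on coins at level $j$ or above. So its number $S$ of open children is binomial with parameters $q/2$ and $1/2$, and its target is still uniform and independent of the bits. Since $\mathbb ES=m$, this step fails with probability

$$\frac{\mathbb E(m-S)^+}m\le\frac{\sqrt{q/8}}{q/4}\le\frac1{4h}.$$

If no step fails, the path visits $g$. The $h$-block is open with probability $1/2$, and the packing has total weight $1/2$. Hence $\mathbb Ez_x(g)\ge\frac12\cdot\frac12\cdot\frac{63}{64}\cdot\frac34\ge\frac16$. □

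**Lemma 4.4** *Every fixed $s$-$t$ path visits $g$ with probability $O(h^{-3/2})$.*

**Proof.** For $1\le j\le h$, a *record* of level $j$ is a $j$-block together with a tuple $(L_j,\dots,L_h)$ that the path has at some time in that block. Let $N_j$ be the number of these records.

*Counting records.* For a $j$-period $J$, let $\beta(J)$ be the absolute difference between the numbers of ones in its two halves, divided by $2q^j$. Let $\beta_j$ be the average of $\beta(J)$ over the $j$-periods.

For each period, take the function that is $+1$ on its first half, $-1$ on its second half, and zero elsewhere. These functions are pairwise orthogonal. Bessel's inequality for the bit sequence gives $\sum_j\beta_j^2\le1$, and so

$$\sum_{j=1}^h\beta_j\le\sqrt h.\tag{7}$$

Over a $j$-period $J$, the net change of $z_j$ is at most $2q\beta(J)+2$ in absolute value. During $J$, it stays within $q$ of its starting value.

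Cut time into pieces at the boundaries of $j$-blocks and whenever some $L_i$ with $i\ge j+2$ changes. In half an $i$-period, $z_i$ moves monotonically by at most $q$, so $L_i$ changes at most once. There are therefore $O(T/q^{j+2})$ pieces.

Within a piece, $z_{j+1}$ (if $j<h$) moves at most $2q^2$ times, so $L_{j+1}$ takes at most three values. The label $L_j$ takes at most $O(1)+q^{-2}\sum_J(2q\beta(J)+2)$ values, where $J$ ranges over the $j$-periods inside the piece. Summing over the pieces,

$$N_j=O\bigl(q^{h+1-j}(\beta_j+1/q)\bigr).\tag{8}$$

*The probability of a visit.* Condition on all parities. Keep only the records whose block and all its ancestors are candidates. The number $N'_j$ kept at level $j$ has expectation $2^{-(h-j)}N_j$.

The parent of a record is obtained by passing to the parent block and dropping the first label. Adding a root at level $h+1$ makes the kept records a tree.

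Call a record *alive* if its block and all ancestor blocks show heads and its labels equal their targets. The root is always alive. The path visits $g$ only if some record of level 1 is alive.

Define $\psi(u)$ so that $e^{-\psi(u)}$ is the probability, given that $u$ is alive, that no level 1 record in the subtree of $u$ is alive. At level 1 we have $\psi=\infty$. Given the parities, the probability of a visit is at most $\psi(\mathrm{root})$.

Below a record $u$ of level at least 2, different child blocks behave independently. Each contributes a factor to $e^{-\psi(u)}$. This factor is the average, over the $m$ possible targets of the child block, of $(1+e^{-\psi(v)})/2$. Here $v$ is the matching child record, and we take $\psi(v)=0$ if there is none. By convexity of $-\ln$,

$$\psi(u)\le\frac1{2m}\sum_{v\text{ child of }u}\phi(\psi(v)),\qquad\phi(\xi)=-2\ln\frac{1+e^{-\xi}}2 .$$

We have $\phi(0)=0$ and $\phi'(\xi)=2/(1+e^\xi)\le(1+\xi/4)^{-2}$ for $\xi\ge0$. Hence $\phi\le4$, and for all finite $\xi\ge0$ and all real $\theta$,

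$$\phi(\xi)\le\frac{4\xi}{4+\xi}\le(1-\theta)^2\xi+4\theta^2.$$

Let $\Psi_j$ be $(2m)^{-(h+1-j)}$ times the sum of $\psi$ over level $j$, and let $n_j=(2m)^{-(h+1-j)}N'_j$. Then $\Psi_2\le4n_1$. For $j\ge2$, the choice $\theta=1/j$ gives

$$j^2\Psi_{j+1}\le(j-1)^2\Psi_j+4n_j .$$

Therefore $h^2\psi(\mathrm{root})\le4\sum_jn_j$.

Finally, average over the parities. We have $\mathbb En_j=2q^{-(h+1-j)}N_j$. By (7) and (8), these expectations sum to $O(\sqrt h)$. □

Now sample $k=n^2$ independent groups, each with unit profit. There are at most $2^n$ paths. By Hoeffding's inequality, the fraction of groups visited by a fixed path exceeds its expectation by more than $h^{-2}$ with probability at most $\exp(-2n^2/h^4)=o(2^{-n})$.

So with probability tending to 1 as $h$ grows, every path visits $O(kh^{-3/2})$ groups. By Lemma 4.3 and the same inequality, with probability tending to 1 the flow $x$ has LP value at least $k/7$. This proves the following.

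**Theorem 4.5** *For infinitely many $n$ there is a group orienteering instance with $n$ nodes and $n^2$ groups of unit profit whose flow relaxation has integrality gap $\Omega((\log n/\log\log n)^{3/2})$. The same lower bound holds for the factor in Theorem 3.5.*

## 5 Conclusions

The arc marginals of a random path in a DAG determine, up to a factor $O(\log^2n)$, what can be achieved for any submodular reward, and one decomposition achieves this for all rewards together.

The main question left open is whether the correct exponent is $3/2$, $2$, or something in between. One logarithm in our bound comes from entropy. The other comes from Lemma 3.2, where a single bounded bias has to serve all time scales. The example of Section 4.3 forces only about the square root of this second loss.

A second question is whether a decomposition with a polylogarithmic guarantee can be sampled in polynomial time. It would also be interesting to know whether $n$ can be replaced by the maximum group size in the two integrality gap bounds.
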